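# Recovering Skeletons in TSDL Grammars: A Conditional $n^{4/3}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Terminal and Structural Distinguishable Linear (TSDL) grammar every string has at most one skeleton, and a proposed skeleton can be checked in linear time. We study the cost of finding it. Consider any search problem whose instances have at most one solution of $N$ bits, verifiable in space $o(N)$. We construct a fixed TSDL grammar and reduce the problem to membership in its language in time $2^{3N/4+o(N)}$. The reduction is unconditional. If some problem of this kind essentially requires exhaustive search, it follows that some TSDL language cannot be recognized, nor its skeletons recovered, in time $O(n^{4/3-\varepsilon})$ for any $\varepsilon>0$. Under this hypothesis, unambiguous grammars do not all have linear time parsers, even if they are linear and strongly backward deterministic.

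**Keywords:** Formal languages, linear grammars, unambiguity, structural information, conditional lower bounds.

## 1 Introduction

Structural information makes grammatical inference easier [Sa92]. For even linear grammars it comes for free, because the length of a string fixes its skeleton [RN88, Ta88]. Sempere and Nagaraja [SN98] went beyond that case with the TSDL grammars, whose inference method receives skeletons from a teacher. Their central restriction, *strong backward determinism*, says that a string is derived from at most one auxiliary symbol, and in at most one way. Given the grammar, the skeleton therefore carries no information that is absent from the string. We ask whether it saves computation. The question concerns both the teacher who supplies skeletons and anyone who applies the inferred grammar to new strings.

Linear grammars can be parsed in quadratic time by dynamic programming, and so can unambiguous grammars [Ea70]. Linear time is known for deterministic classes [Kn65]. Inaba [In26] recently obtained expected time $O(n^{1.5})$ for unambiguous grammars on uniformly random strings. He reports knowing no specific unambiguous grammar that lacks a known linear time parser, and records Zimmerman's suggestion that such a parser may always exist. The lower bound of Abboud, Backurs and Vassilevska Williams [ABV18] uses an ambiguous, nonlinear grammar, and that of Gallaire [Ga69] concerns on-line Turing machines. For unambiguous linear languages, the results we know of are upper bounds [BJLR91, AL98].

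In this paper we give a conditional negative answer to the linear time question, already within the TSDL class. If every TSDL language can be recognized in time $O(n^c)$, then every search problem with at most one $N$-bit solution and a verifier of space $o(N)$ can be decided in time $2^{3cN/4+o(N)}$. For $c<4/3$ this is an exponential improvement on exhaustive search. To our knowledge, this is the first evidence that a fixed unambiguous linear language needs more than nearly linear time on a random access machine.

Reductions that list partial solutions on two sides are well known [Wi05], also for verifiers with small space [AHVW16]. The difficulty here is that the grammar must be unambiguous on *all* strings, including those which contain a false solution or the same solution twice. We use the classical idea of checking the odd and even steps of a computation separately [Ha67, BB74], so that two derivations in different *modes* check each other's data. The main new ingredient is a mechanism that forces two different successful derivations into different modes at some point. It works with the single alignment that a linear grammar provides.

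Section 2 fixes the notation and states the hypothesis. Section 3 converts a class of two-tape automata into TSDL grammars. Section 4 gives the reduction, its correctness and its complexity. Section 5 discusses what remains open.

## 2 Basic definitions and notation

We write $\lambda$ for the empty string and $x^R$ for the reversal of $x$. A linear grammar is in *normal form* if its productions have the shapes $A\to aB$, $A\to Ba$ and $A\to a$. A *skeleton* is a derivation tree with the labels of its internal nodes erased. For a fixed grammar, a proposed skeleton is checked in linear time by computing the possible labels from the innermost node outwards. The set of terminals occurring in strings derived from $A$ is $ter(A)$.

**Definition 1 ([SN98]).** *A linear grammar in normal form is* strongly backward deterministic *if every terminal string has at most one derivation tree, counting trees with any auxiliary symbol at the root. It is a* TSDL grammar *if, in addition, $ter(B)\ne ter(C)$ whenever $B\neq C$ and it contains both $A\to aB$ and $A\to aC$, or both $A\to Ba$ and $A\to Ca$.*

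Linear grammars correspond to automata with two one-way tapes [Ro67]. We need automata that make only one nondeterministic decision.

**Definition 2.** *A* one-choice automaton *has finitely many* search states *and* main states. *The search states form a deterministic automaton on tape 1 and include the initial state. Every main state, except a single final state, is assigned to one tape. It has at most one move, to a main state, for each letter of that tape. The final state has no moves and is entered only by moves on tape 1.*

*Some search states have an associated* starting state, *which is a main state assigned to tape 2. From such a search state the automaton may continue searching, or make its next move from the starting state.*

*A* run *is any finite sequence of moves from the initial state, not necessarily maximal. A pair $(x,y)$ is accepted if some run reads exactly $x$ and $y$ and ends in the final state. The automaton is* separated *if no two different runs read the same pair of strings.*

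In particular, a separated automaton is unambiguous.

**Definition 3.** *A* unique search problem *consists of a deterministic Turing machine $V$ with read-only input and a polynomial time computable function $s$ with $\log N\le s(N)=o(N)$. An instance is a pair $(z,N)$ with $|z|\le 2^{s(N)}$. For every instance, $V$ halts within work space $s(N)$ on each $(z,w)$ with $w\in\{0,1\}^N$, and it accepts for at most one $w$. The task is to decide whether such a solution $w$ exists.*

Exhaustive search takes time $2^{N+o(N)}$. Running times refer to random access machines. They may be read as deterministic throughout, or as randomized with bounded error throughout.

**Hypothesis U.** *Some unique search problem cannot be decided in time $O(2^{(1-\varepsilon)N})$ for any $\varepsilon>0$.*

This is a quantitative version of $\mathrm P\ne\mathrm{UP}$, which expresses the existence of worst-case injective one-way functions [GS88]. Corollary 1 gives a cryptographic condition that implies it. We do not claim that it follows from the Strong Exponential Time Hypothesis.

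## 3 From separated automata to TSDL grammars

Separation gives strong backward determinism directly. For the second condition of Definition 1 we add look-ahead information to the input, in the manner of bimachines [Sc61], together with padding on which states can be merged safely.

**Lemma 1.** *For every separated one-choice automaton $M$ there are a TSDL grammar $G$ and a linear time map that sends each pair $(x,y)$ of nonempty strings to a string which is in $L(G)$ if and only if $M$ accepts $(x,y)$.*

*Proof.*

*Notes.* Let $Q$ be the set of main states. Start $M$ at position $i$ of tape $\tau$, in a state $q$ assigned to $\tau$. Unless it fails, it first reaches a state not assigned to $\tau$ at some position $j>i$. Call these moves a *stretch* ending at $j$.

Let $I_j$ be the interval from the earliest start of such a stretch to $j$. If the last position $j$ ends no stretch, put $I_j=\{j\}$. A position $p<j$ of $I_j$ is visited by a stretch ending at $j$, and the state at $p$ determines $j$. Thus each position lies in at most $|Q|+1$ intervals. Colour the intervals greedily with $|Q|+1$ colours so that intersecting intervals differ, and give $j$ the colour of $I_j$. Rename the colours so that the last position has colour 0.

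The *note* of position $i$ records:

- its colour, if any;
- the partial map $next$ that sends $q$ to the end state and end colour of the stretch from $(i,q)$;
- on tape 1, except at the last position, the search state reached at $i$, if any.

The notes range over a finite set and are computable in linear time. The last note of each tape is independent of the input.

Call a triple $(\alpha,a,\alpha')$ of a note, a letter and a note *legal* if it satisfies two conditions.

1. Whenever $next_\alpha(q)=(q',c)$, there is a move from $q$ on $a$ to some $q_1$. If $q_1$ is assigned to the same tape, then $next_{\alpha'}(q_1)=(q',c)$ and $\alpha'$ does not have colour $c$. Otherwise $q_1=q'$ and $\alpha'$ has colour $c$.
2. If $\alpha'$ has a search state, then $\alpha$ has one, which leads to it on $a$.

The true notes give legal triples. Our new letters are the legal triples, *initial letters* consisting of one note, and padding letters $p_0,\dots,p_K$, with $K$ fixed below. An initial letter for tape 1 must carry the initial search state.

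Encode a tape by its initial letter followed by its triples, inserting $p_0p_1\cdots p_K$ between consecutive letters. Append $p_0$ on tape 2. This gives strings $\hat x$ and $\hat y$.

*A new automaton.* A *core* is either *search*, which belongs to tape 1, or a triple $(\tau,q',c)$, which belongs to tape $\tau$. The latter represents a stretch that will end in state $q'$ at colour $c$. Number the cores $1,\dots,K$.

The automaton $M'$ remembers the current note of each tape. It may read $(\alpha,a,\alpha')$ only if that tape's note is $\alpha$, and it then replaces the note by $\alpha'$. Apart from the notes, its *moving states* are pairs $(\gamma,\phi)$, where $\gamma$ is a core and $\phi\in\{*,0,\dots,K\}$. It begins by reading an initial letter and $p_0$ on tape 2 and an initial letter on tape 1, which takes it to $(search,*)$.

On the tape of $\gamma$ it has the moves

$$(\gamma,*)\xrightarrow{p_0}(\gamma,0)\xrightarrow{p_1}\cdots\xrightarrow{p_K}(\gamma,K)\xrightarrow{\text{triple}}(\gamma,*).$$

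For *search*, the new note must contain a search state. For $\gamma=(\tau,q,c)$, the first of these moves is absent when the current note has colour $c$, and $M'$ instead *turns with $q$*. From $(search,*)$ it may also turn with the starting state $q$ of the current search state, if there is one.

A turn with $q$ is possible when $next(q)$ is defined in the note of the other tape. That value gives a new core $\gamma'$ on the other tape. If $\gamma$ has number $\nu$, the turn reads $p_1\cdots p_\nu$ on the other tape, through states private to $\gamma$. It then reads $p_0$ on the tape of $\gamma$ and enters $(\gamma',\nu)$.

The final state of $M'$ is $((1,q_f,0),*)$ with the two last notes, where $q_f$ is the final state of $M$.

By legality, every run of $M'$ simulates a run of $M$ on the middle letters of the triples it reads. Conversely, on the true notes it can simulate any accepting run. Hence $M'$ accepts $(\hat x,\hat y)$ exactly when $M$ accepts $(x,y)$.

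*Two properties of $M'$.* First, two runs that read the same pair are equal. Indeed, they simulate the same run of $M$, because $M$ is separated. If that run has left the search states, they made the same choice. Otherwise both searched up to the same position, and the padding read on tape 2 shows whether they have begun to turn there. All other moves are deterministic.

Second, each state has at most one predecessor for a given tape and letter. On its own tape, a moving state is entered from the preceding phase, and a triple specifies the previous note. On the other tape, $(\gamma',\nu)$ is entered only from the last turning state of core number $\nu$. The turning states have unique predecessors, and so do the opening moves for each letter.

*The grammar.* Take the states of $M'$ as auxiliary symbols and its final state as axiom. Give its initial state the production to a new terminal $\#$. A move from $B$ to $A$ on letter $a$ gives $A\to Ba$ if it is on tape 1, and $A\to aB$ if it is on tape 2.

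Derivation trees of $v^R\#u$ correspond to runs that read $(u,v)$. The first property is therefore strong backward determinism. By the second, the pairs of productions mentioned in Definition 1 never occur. The required string is $\hat y^R\#\hat x$. □

## 4 Reduction method

Fix a unique search problem $V$. Our automaton guesses the first quarter $d$ of the solution and keeps it as the displacement between its heads. It then passes through a sequence of tests. In each test, one bit of $d$ is its mode, and it must find a solution that agrees with this bit. Meanwhile it performs half of the checks needed to certify the data used in either mode.

Runs in different modes cannot both pass a test, since together they would certify two solutions. Runs that always agree on the mode move further apart, until the final part of the input can no longer bring them together.

### 4.1 Data words and their verification

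For an instance $(z,N)$ put

$$k=\lceil N/4\rceil,\qquad r=2^k,\qquad m=r^2.$$

Pad $N$-bit words with zeros to $4k$ bits and read them as triples $(d,e,a)$, where $0\le d,e<r$ and $0\le a<m$. At most one triple is a solution. Let $top(d)$ be the leading bit of the $k$-bit number $d$, and let

$$rot(d)=2d-(r-1)\,top(d)$$

be its cyclic left rotation.

A *key* $\kappa$ is a binary code of $(z,N,i)$ with $0\le i\le k$. For $\mu\in\{0,1\}$, $0\le a<m$ and $0\le b<m+r$, let $P(\kappa,\mu,a,b)$ say that there is a solution $(d,e,a)$ with

$$top(rot^i(d))=\mu,\qquad b\equiv a+rot^i(d)-re\pmod{m+r}.\tag{1}$$

Since the solution is unique, for a given key $P$ can be satisfied for at most one value of $\mu$.

**Lemma 2.** *There are words $A(\kappa,\mu,a)$ and $B(\kappa,\mu,b)$, computable in time $2^{o(N)}$, with the following property. For each $\mu$, a deterministic two-head finite-state procedure, the $\mu$-probe, reads two delimited words and reports success or failure. If both words belong to these families, it succeeds exactly when they are $A(\kappa,\mu,a)$ and $B(\kappa,\mu,b)$, in that order and with a common key, and $P(\kappa,\mu,a,b)$ holds.*

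*Proof.*

The numbers $d'-re$ with $0\le d',e<r$ are distinct modulo $m+r$. Thus $a,b,i$ determine at most one candidate triple, whose bits can be recomputed in logarithmic space. It follows that $P$ is decided in space $O(s(N))$.

Number the configurations of this computation $0,\dots,W-1$, with 0 initial and $W=2^{O(s(N))}$ depending only on $\kappa$. Let $g_b$ advance a configuration by one step if its input head scans $b$. Let $f_a$ advance it if the head scans anything else. Both maps fix all other configurations, including halting ones. Then $W$ rounds of $f_a$ followed by $g_b$ take 0 to the halting configuration.

Write the *table* of a map $f$ as $1^{f(0)}0\,1^{f(1)}0\cdots1^{f(W-1)}0$, followed by a delimiter. Each word begins with its type ($A$ or $B$) and its three arguments. The $A$-word continues with $W$ tables of $f_a$ and a marked table indicating the accepting configurations. The $B$-word continues with $W$ tables of $g_b$.

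The probe first checks types, modes and equality of keys. From then on, one head stands at the entry of the current configuration and the other at the start of a table. For each 1 in the entry, the second head skips one entry. The first head then moves to its next table, and the roles are exchanged. The marked table gives the answer. On any irregularity the probe reports failure. In all cases it finishes by moving both heads to the ends of the words. □

We also fix a deterministic one-tape Turing machine $C$, the *checker*. In designated *reading steps* it consumes a symbol from an additional one-way stream over $\{0,1,[,]\}$. Started with a word $u$ on its tape, it decides by recomputation whether $u$ is one of the words of Lemma 2.

- If it is not, $C$ rejects.
- If $u$ is a $B$-word, $C$ accepts without reading the stream.
- If $u$ is an $A$-word with key $\kappa$, then $C$ accepts precisely after reading $[\kappa]$ or its reversal.

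On the words belonging to an instance $(z,N)$, the checker takes time $2^{o(N)}$.

Configurations of $C$ are written as strings in the usual way. Write $u\to_\ell v$ if $v$ follows from $u$ by a step that reads the symbol $\ell$. Write $u\to_\lambda v$ if $v=u$ or $v$ follows by a step that reads nothing. Two heads and a finite control can check each of these relations deterministically.

### 4.2 The automaton

We first describe the format of the tapes.

A *cell* is a delimited configuration of $C$. Its opening delimiter gives it *owner* 0, owner 1, or no owner.

A *token* consists of an opening letter, a *tag*, a possibly empty list of cells, and two closing letters. There are three sorts of tokens.

- A *plain token* has a tag in $\{\bullet,\circ\}^*$ and no cells. Its opening letter carries a *flag*, 0 or 1.
- For $\mu=0,1$, a *$\mu$-token* has a tag in $\bullet^*$. Its opening letter declares it *active*, *passive* or a *probe token*. Its delimiters and tag are written in letters private to $\mu$.

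Plain tokens count as passive.

**Definition 4.** *A* test text *is a string of cells, private letters,* separators *and one symbol $\dashv$, subject to the following conditions. Its* zone $j$ *is the part preceded by exactly $j$ separators.*

1. *For each $\mu$, deleting the letters private to $1-\mu$ leaves a sequence of $\mu$-tokens, separators and $\dashv$.*
2. *All cells in an active $\mu$-token have owner $\mu$, and no other $\mu$-token contains a cell with that owner. A probe $\mu$-token contains exactly one cell, which has owner $1-\mu$ and is an initial configuration. Cells without an owner are accepting configurations.*
3. *Cells occur only in zones $3,6,9,\dots$, and only before $\dashv$.*
4. *On tape 1, each separator gives the zone it opens a* label *in $\{\lambda,0,1,[,]\}$. Only zones with numbers divisible by 3 have nonempty labels. In order, the labels spell $[\kappa_0]$ for some binary word $\kappa_0$. All zones on tape 2 have label $\lambda$.*

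The same cells are thus grouped into tokens in two independent ways.

**Definition 5.** *A pair of tapes is* well formed *if tape 1 consists of* segments *$S_0,S_2,\dots$ and tape 2 of segments $S_1,S_3,\dots$, each tape followed by an end marker, and the following conditions hold.*

1. *Every segment except $S_0$ begins with an* instruction: *test, spread, sort, split, halve or stop. A stop segment has no other letter. All other segments end with a semicolon.*
2. *The body of an even segment is a list of plain tokens with nonincreasing flags, optionally followed by a test text. In $S_0$ the plain tokens have empty tags.*
3. *The body of an odd segment is an optional test text followed by a list of plain tokens. Only odd segments have the instruction test.*

These are regular conditions on each tape separately. The automaton $M$ checks them as it reads. It has no move that would make the part read cease to be a prefix of a well formed tape. All later requirements are enforced in the same way.

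The search states of $M$ read plain tokens of $S_0$. The main part may start after any positive even number of them. The position reached is the *cut* in $S_0$.

The run then performs *links* $t=0,1,\dots$. In link $t$ it first reads the instruction of $S_{t+1}$. It then reads the rest of $S_t$, the *source*, together with an initial part of $S_{t+1}$, the *target*. The link ends with the semicolon of $S_t$. The position reached in $S_{t+1}$ is the next cut.

A link treats the source tokens one at a time. For each, it reads up to the opening letter, processes the token together with the target tokens it calls for, and finishes with the last closing letter of the source token. The target tokens are prescribed by this table.

| Instruction | Source tag | Tags of the target tokens called for |
|---|---|---|
| test | $\bullet^c$ | $\bullet^c$ |
| spread | $\bullet^c$ | $(\bullet\circ)^{c+1}$ |
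| sort | any $u$ | $u$ with its first factor $\circ\bullet$, if any, replaced by $\bullet\circ$ |
| split | $\bullet^c\circ^{c'}$ with $c,c'\ge1$ | two tokens, $\bullet^c$ and $\bullet^{c'}$ |
| halve | $\bullet^c$ with $c\ge1$ | $\bullet^{c-1}$ for an odd-numbered source token, none otherwise |

For *halve*, the plain tokens of a segment are numbered from 1. Each row can be checked with finite memory. The purpose of *spread*, *sort* and *split* is to duplicate a tag, which cannot be done in one pass.

In the last four rows, all source and target tokens must be plain, with nothing else between or before them. A *stop* link requires the cut to be followed at once by the semicolon. After it, $M$ reads the end markers of tapes 2 and 1 and enters its final state.

In a *test* link, the *mode* $\mu$ is the flag of the token just before the cut, which must exist. If $\mu=1$, head 2 first skips past three separators of the target. Thereafter both heads ignore the letters private to $1-\mu$, and pass separators and $\dashv$ as they look for their next tokens.

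Let $\Delta$ be the number of separators read in the target minus the number read in the source. The following rules apply.

- **(R1)** After the initial skip, if any, and until both heads have passed $\dashv$, we require $|\Delta-3\mu|\le1$.
- **(R2)** If one of the two current tokens is active, the other must be passive and $\Delta=3\mu$. They must contain equally many cells. Each cell $u$ of the active token and the corresponding cell $v$ must satisfy $u\to_\ell v$, where $\ell$ is the label of the zone of $u$.
- **(R3)** If both are probe tokens, the $\mu$-probe is applied to the words in their initial configurations. Failure of a probe does not stop the run.
- **(R4)** When both heads have passed $\dashv$, some probe in this link must have succeeded.
- **(R5)** At the end of the link, both heads must have passed $\dashv$, and the last target token must be plain.

The value of $\Delta$ is needed only while (R1) bounds it. Hence $M$ is a one-choice automaton, and it depends only on $V$.

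### 4.3 Separation of runs

Throughout this subsection the tapes are well formed but otherwise arbitrary.

**Lemma 3.** *If two runs execute the same test link in different modes, at most one of them moves both heads past $\dashv$.*

*Proof.*

Suppose that both do. A cell with owner $\mu$ lies in an active $\mu$-token, before $\dashv$ and outside the skipped zones. The run in mode $\mu$ has therefore applied (R2) to it. This assigns it a *successor* cell on the other tape, which has owner $1-\mu$ or no owner.

Mode 0 links zone $j$ of tape 1 with zone $j$ of tape 2. Mode 1 links zone $j$ of tape 1 with zone $j+3$ of tape 2. Along a chain of successors the owners alternate. Its zones on tape 1 are consequently $j,j+3,j+6,\dots$ or $j,j-3,j-6,\dots$. The chain must end, and its last cell has no owner, so it is accepting.

By (R2), such a chain is a computation of $C$, possibly with repeated configurations. The stream it reads is a factor of $[\kappa_0]$ or of its reversal.

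Apply this to the cell of any probe token. It is an initial configuration from which $C$ accepts, so its word is one of the words of Lemma 2. If it is an $A$-word with key $\kappa$, the stream read is $[\kappa]$ or its reversal. Each bracket occurs just once in $[\kappa_0]$, so $\kappa=\kappa_0$.

By (R4), each run has a successful probe. Lemma 2 now gives $P(\kappa_0,0,a,b)$ and $P(\kappa_0,1,a',b')$ for some $a,b,a',b'$. This contradicts the uniqueness of the solution. □

For two runs that reach link $t$, call the part of $S_t$ between their cuts their *gap*.

**Lemma 4.** *Suppose two runs with different cuts in $S_0$ both reach link $t$. Their gap consists of $g$ plain tokens with a common tag $u$. For some $c\ge0$ we have $g\ge2^{c+1}$, and either $u=\bullet^c$ or $u$ contains exactly $c+1$ letters of each kind.*

*Proof.*

For $t=0$ the tags are empty and $g\ge2$.

Assume the statement for $t$, and suppose both runs complete link $t$. It is not a stop link, since their cuts differ. If it is a test link, Lemma 3 and (R5) show that their modes agree. In every case, then, they see the same tokens and begin reading target tokens at the same place.

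Let $H$ be the sequence of target tags called for by the gap, and $J$ the sequence called for by the source tokens after the later cut. One run reads the target tags $HJ$ and the other reads $J$. Both are prefixes of the same sequence, so

$$HJ=JH',$$

where $H'$ lists the tags of the new gap. Counting the occurrences of each tag shows that $H'$ is a permutation of $H$. The new gap consists of plain tokens. For a test link, this follows from (R5) and Definition 5.

It remains to inspect $H$.

- *Test* and *sort* preserve $g$ and the number of letters of each kind.
- *Spread* applies only to the first form of $u$. It produces the second form, with the same $g$ and $c$.
- *Split* applies only to the second form. It produces $2g\ge2^{c+2}$ tags $\bullet^{c+1}$.
- *Halve* applies only to the first form with $c\ge1$. It produces at least $\lfloor g/2\rfloor\ge2^c$ tags $\bullet^{c-1}$. □

**Lemma 5.** *The automaton $M$ is separated.*

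*Proof.*

Suppose two different runs read the same pair of strings. Extend these strings to well formed tapes. A run has left the search states exactly when it has read a letter of tape 2. As the only choice is the initial cut, both runs have left them, at different cuts.

They have read the same instructions, so they are in the same link $t$, and Lemma 4 applies. Let $\rho$ be the run with the earlier cut in $S_t$, and $\rho'$ the other. Their source heads coincide, so $\rho$ has read the whole gap. In particular, the link is not a stop link.

Suppose first that it is not a test link, or that the modes agree. Let $h$ and $h'$ count the target tokens called for by the source tokens that $\rho$ and $\rho'$ have completed. Then $h-h'=|H|$, with $H$ as in the preceding proof. The run $\rho$ has completed at least $h$ target tokens. The run $\rho'$ has completed at most $h'+2$ in a split link, and at most $h'+1$ otherwise. But $|H|\ge4$ in a split link and $|H|\ge2$ otherwise. The target heads therefore differ, a contradiction.

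Suppose finally that it is a test link with different modes. Flags are nonincreasing, so $\rho$ has mode 1. Having read the gap, it has finished its initial skip. The value of $\Delta$ is the same for both runs. If some head has not passed $\dashv$, (R1) puts it in both $\{2,3,4\}$ and $\{-1,0,1\}$. If both heads have passed $\dashv$, Lemma 3 is contradicted. □

### 4.4 Construction of the input

We now construct two test texts, $U_i$ for tape 1 and $U_i'$ for tape 2, for the key $\kappa$ of $(z,N,i)$. All their tags are $\bullet^i$.

**Zones.** Let $X_j$ and $Y_j$ denote zone $3j$ on tapes 1 and 2. Arrange these zones in the order

$$Y_0,\ X_0,\ Y_1,\ X_1,\ \dots,\ X_T,\ Y_{T+1}.\tag{2}$$

Mode 0 will read $Y_j$ with $X_j$, and mode 1 will read $X_j$ with $Y_{j+1}$.

Put $L=|\kappa|+2$. Let $R\ge2$, with $R=2^{o(N)}$, bound the length of the accepting computations of $C$ on words with key $\kappa$. Set

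$$j_0=R+1,\qquad j_1=j_0+(L+1)R,\qquad T=j_1+R+3.$$

For $1\le h\le L$, label $X_{j_0+hR}$ with the $h$th symbol of $[\kappa]$. All other labels are empty. Put $\dashv$ at the start of $X_{T-1}$ and of $Y_{T-1}$.

**Cells.** The *$A_\mu$-block* lists the initial configurations for $A(\kappa,\mu,a)$, $a=0,\dots,m-1$. The *$B_\mu$-block* lists those for $B(\kappa,\mu,b)$, $b=0,\dots,m+r-1$. We place four *families* of cells.

| Initial block | First zone | Direction in (2) |
|---|---|---|
| $B_0$ | $Y_{j_0}$ | left |
| $A_0$ | $X_{j_0}$ | right |
| $A_1$ | $X_{j_1}$ | left |
| $B_1$ | $Y_{j_1+1}$ | right |

A family has $r$ copies of its block in its first zone. On passing to the next zone, the number of copies grows by $4r$, and each configuration makes a move $\to_\ell$, where $\ell$ is the label of the zone being left. For $\ell=\lambda$, it takes a nonreading step if one is available and otherwise stays unchanged.

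A $B$-family ends $R$ zones after its first zone. An $A$-family ends $R$ zones after its last nonempty label. There are at least $2R-1\ge R$ moves with empty label before each nonempty label, so every configuration is ready to read it. The family $A_0$ reads $[\kappa]$, and $A_1$ reads its reversal. Thus all configurations in the last zone of a family are accepting.

These last cells have no owner. Every other cell is owned by the mode that reads its zone together with the next zone of its family. No family enters the first zone of another, and all cells lie after zone 0 and before $\dashv$. Where the two $A$-families share a zone, put $A_0$ first.

**Tokens.** An *empty token* is a passive token without cells. For each $\mu$ and $0\le j\le3T$, consider zone $j$ of tape 1 and zone $j+3\mu$ of tape 2. Group their cells into $\mu$-tokens as follows, treating the families in order.

1. If these are the first zones of $A_\mu$ and $B_\mu$, make each cell a probe token and follow it by an empty token. Add $2r^2$ empty tokens at the end on tape 1, which equalizes the counts.
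2. If a family moves from one of the zones to the other, make each block in the former an active token, and put $2r$ empty tokens before and after this group. Make each block in the latter a passive token. The counts again agree.
3. If a family ends in one zone and is absent from the other, put its cells in one passive token. Put an empty token at the corresponding place in the other zone.
4. In every case, append $2r$ empty tokens to both zones.

The three remaining zones of tape 2 receive no $\mu$-tokens. Finally, append one empty token of each mode to $U_i$, and $r-1$ empty 1-tokens to $U_i'$.

The groupings for the two modes use disjoint letters inserted between cells, so they can be superimposed. The resulting texts satisfy Definition 4. Figure 1 assembles the tapes.

---

**Input:** An instance $(z,N)$.

**Output:** A well formed pair of tapes $(x,y)$.

**Method:** Write the following segments alternately on tapes 1 and 2. Unspecified flags are 0.

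(1) For $i=0,\dots,k$:

- (a) Write a segment with $2r$ plain tokens of tag $\bullet^i$, the first $r$ with flag 1, followed by $U_i$. For $i>0$ its instruction is *split*.
- (b) Write a *test* segment with $U_i'$ followed by $r+1$ plain tokens of tag $\bullet^i$.
- (c) If $i<k$, write one *spread* segment and $2k^2+1$ *sort* segments. Each has $r+1$ plain tokens, whose tag results from applying its instruction to the preceding tag.

(2) For $h=1,\dots,k$, write a *halve* segment with plain tokens of tag $\bullet^{k-h}$. Use $r/2^h+1$ tokens if $h<k$, and one token if $h=k$.

(3) Write a *stop* segment and the two end markers.

**endMethod**

**Fig. 1.** The reduction.

---

**Lemma 6.** *$M$ accepts the pair of Figure 1 if and only if $(z,N)$ has a solution.*

*Proof.*

The possible initial cuts leave $2d$ plain tokens of $S_0$ unread, where $0\le d<r$. Fix $d$ and put $d_i=rot^i(d)$. We show by induction that, if the run reaches segment (a) of round $i$, its cut leaves $2d_i$ plain tokens unread. We also determine when it passes the test.

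The token before that cut has flag 1 exactly when $2d_i\ge r$. Hence the mode is $\mu=top(d_i)$. The test pairs the $p$th $\mu$-token of $U_i$ with the $(p+2d_i)$th token on tape 2.

Paired zones have equally many tokens, at least $2r$, and $2d_i<2r$. This gives (R1). The margins of $2r$ empty tokens ensure that each active token meets a passive token holding its successor block, in the paired zone. This gives (R2).

In the first zones of $A_\mu$ and $B_\mu$, number the cells from 0. For all $a<m$ and $e<r$, cell $a+me$ of tape 1 is probed against cell $a+me+d_i$ of tape 2. The index of the latter within its block is

$$b\equiv a+me+d_i\equiv a+d_i-re\pmod{m+r}.$$

There are no other probes. By (1) and Lemma 2, this probe succeeds exactly when $(d,e,a)$ is a solution. Thus (R4) holds exactly when there is a solution with first component $d$.

If it holds, the link ends after

$$2d_i+1-\mu(r-1)=d_{i+1}+1$$

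plain tokens of segment (b), and (R5) holds.

Each link of (c) changes a cut after $p$ tokens into a cut after $r+1-p$ tokens. There is an even number of these links, so the last cut is again after $d_{i+1}+1$ tokens. The word $(\bullet\circ)^{i+1}$ has at most $k^2$ inversions, so the last tag is $\bullet^{i+1}\circ^{i+1}$. The split link then reads $2(r-d_{i+1})$ target tokens and leaves $2d_{i+1}$. This completes the induction.

After the last test, between 1 and $r$ plain tokens remain. The last token of each source of a halve link has an odd number. So if $p$ tokens remain, the link reads $\lceil p/2\rceil$ target tokens. For $h<k$ it follows that between 1 and $r/2^h$ tokens remain after halving $h$. The last halving reads the single token of its target, and the stop link accepts.

Hence the run with choice $d$ accepts exactly when a solution has first component $d$. □

*Example 1.* Let $k=2$, and suppose the solution begins with $d=1$, or 01 in binary. The three tests have displacements 2, 4, 2 and modes 0, 1, 0. The last leaves the cut after the third of five plain tokens. The first halving copies token 5 and leaves the cut after the first of three tokens. The second copies token 3 and reaches the end of its target.

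### 4.5 Complexity analysis

A cell has length $2^{o(N)}$, and a block has at most $m+r$ cells. A zone contains $O(rT)$ blocks and $O(rm+rT)$ tokens. There are $O(kT)$ zones in all, and $T=2^{o(N)}$. The plain tokens contribute only $r\,k^{O(1)}$ letters. Both the length of the tapes and the time needed to write them are therefore

$$r\,m\,2^{o(N)}=2^{3N/4+o(N)}.$$

Lemmas 5 and 6, followed by Lemma 1, prove the main result.

**Theorem 1.** *For every unique search problem $V$ (at most one $N$-bit solution, verified in space $o(N)$) there is a fixed TSDL grammar $G_V$ with the following property. From an instance $(z,N)$ one can compute, in deterministic time $2^{3N/4+o(N)}$, a string that belongs to $L(G_V)$ if and only if the instance has a solution.*

**Theorem 2.** *Let $c\ge1$. Suppose that $L(G_V)$ can be recognized in time $O(n^c)$, or that the skeleton of each of its strings can be computed in that time. Then $V$ can be decided in time $2^{3cN/4+o(N)}$.*

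*Consequently, under Hypothesis U there is a fixed TSDL grammar for which neither task can be done in time $O(n^{4/3-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.*

An algorithm for skeletons gives a recognizer: stop it at its time bound and check its output in linear time. Apply the recognizer to the string of Theorem 1. For $c<4/3$ we have $3c/4<1$, which is impossible for the problem supplied by Hypothesis U. □

A superlinear bound needs less than Hypothesis U. If some unique search problem cannot be decided in time $O(2^{\gamma N})$, where $\gamma>3/4$, then every exponent $c<4\gamma/3$ is excluded for its grammar. By Lemmas 5 and 6, the same conditional bounds hold for acceptance by a fixed unambiguous two-tape automaton.

The space restriction on verifiers covers all functions computable in sufficiently subquadratic time.

**Corollary 1.** *Let $f$ be injective on each $\{0,1\}^N$, with outputs of length $O(N)$, and computable by a multitape Turing machine in time $O(N^{2-\delta})$ for some $\delta>0$. There is a TSDL language whose recognition in time $O(n^c)$, $c\ge1$, allows $f$ to be inverted on every input in time $2^{3cN/4+o(N)}$.*

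*Proof.*

Williams [Wi25] proved that multitape time $t(n)\ge n$ can be simulated in space $O(\sqrt{t(n)\log t(n)})$. Hence the condition "$f(w)=y$ and $w$ begins with $v$" can be checked in space $O(N^{1-\delta'})$ for some $\delta'>0$. It defines a unique search problem with $z=(y,v)$. Apply Theorem 2 to determine $w$ one bit at a time. □

The same argument shows that Hypothesis U holds if any one such function cannot be inverted in time $O(2^{(1-\varepsilon)N})$ for any $\varepsilon>0$.

## 5 Conclusions and future work

Under Hypothesis U, structural information has computational value even when the grammar is known and the string determines it. For one fixed TSDL grammar, checking a skeleton takes linear time, while finding it admits no exponent below $4/3$. Linearity, strong backward determinism and terminal distinguishability together then fail to guarantee nearly linear parsing.

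The lower bound is conditional, and it does not meet the quadratic upper bound. In our construction the exponent arises because a run must keep one of $r$ displacements while checking blocks of about $r^2$ cells. This takes length about $r^3$ and searches $r^4$ candidates. We do not know whether a better construction exists, or whether all unambiguous linear grammars can be parsed in truly subquadratic time. It would also be useful to obtain a superlinear bound from a weaker hypothesis, and to find a restriction of the TSDL class that guarantees fast parsing without fixing the skeleton in advance.
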